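# A SHORT CONVERGENCE PROOF FOR RESOURCE-AWARE DISTRIBUTED MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*SubDisMO* trains a large model by letting each client take sharpness-aware steps on a masked submodel. Its main theorem bounds the average squared gradient on the trained coordinates in terms of the minimum covering number $\mathcal C^*$. We give a short, self-contained proof consisting of one linear inequality for the clients and one descent step for the server. The perturbation enters only through its length. One correction is unavoidable: the printed noise assumption controls only the direction of a stochastic gradient, and a one-dimensional example shows that the theorem is false under that assumption alone. Under the noise condition that the original proof actually uses, we obtain the printed inequality with every constant matched or improved, for a wider range of learning rates. The same proof covers ordinary bounded-variance sampling of smooth losses.

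## 1 INTRODUCTION

Sharpness-aware training (Foret et al., 2021) minimizes the worst loss within distance $\delta$ of the model. When $N$ clients can each hold only part of the model, it leads to the problem

$$\min_\theta\ \frac1N\sum_{n=1}^N\ \max_{\|\epsilon_n\|\le\delta} f_n(\theta\odot m_n+\epsilon_n), \tag{1}$$

where $f_n$ is the loss of client $n$ and $m_n$ is a binary mask. The paper *Generalized Resource-Aware Distributed Minimax Optimization* (Anonymous), which we call the *source paper*, proposes *SubDisMO* for this problem. Its main result, Theorem 1, is a stationarity bound for $f=\frac1N\sum_n f_n$. After $Q$ rounds of $T$ local steps, it gives the rate $\mathcal O(1/\sqrt{QT\mathcal C^*})$, up to residual terms from heterogeneity and masking.

Two choices make the original proof long. *1) It follows a perturbed global model.* It must therefore compare normalized ascent directions across clients, local steps and rounds. *2) It squares each error before splitting it.* This produces seven nested terms $U_1,\dots,U_7$, supported by three auxiliary lemmas.

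We follow the actual global model, for which a perturbation is just a gradient error of size at most $L\delta$. We measure errors in root mean square, so that they add by the triangle inequality. The largest local error then satisfies a single linear inequality, which we solve before squaring.

This note makes three contributions:

- We prove a bound (Theorem 1) that implies the source paper's inequality term by term (Corollary 1). The whole proof is in Appendix C and uses no lemma from that paper or its predecessors.
- We need only two of the four learning-rate conditions, and we relax one of them by a factor of 24.
- We show that the printed noise assumption cannot support the theorem (Proposition 1). Our replacement is implied by the condition used in the original proof.

Setting $\delta=0$ gives masked local SGD, and taking all masks equal to $\mathbf 1$ gives FedSAM (Qu et al., 2022), so the proof covers both.

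## 2 RELATED WORK

The minimum covering number, and the coordinatewise use of Jensen's inequality that accompanies it, come from work on heterogeneous submodels (Zhou et al., 2023; Wang et al., 2023). The source paper combines that analysis with the perturbation lemmas and normalized-variance assumption of FedSAM (Qu et al., 2022). Its proof is the only earlier one we know for this theorem. Zhou et al. (2023) control local drift by assuming bounded gradients, which we do not. Without that assumption, drift is usually bounded by unrolling a recursion for squared distances (Karimireddy et al., 2020). Deng et al. (2026) study a different aggregation rule and a mask-averaged objective.

The ideas we combine are individually known. Our descent step adapts the biased-SGD lemma of Ajalloeian & Stich (2020) to a bias that is correlated with the noise. Mohtashami et al. (2022) applied their technique to masked, perturbed SGD on one machine. Khanh et al. (2024) treat sharpness-aware steps as inexact gradient steps. Reuse of a sample in the ascent and descent steps is analyzed by Andriushchenko & Flammarion (2022) and Si & Yun (2023). Yuan et al. (2026) handle it in a federated setting, with bounded second moments and no submodels. Bounding a maximum by a fraction of itself is a classical device, used for local SGD by Patel et al. (2026), among others. Our contribution is to reduce the entire *SubDisMO* analysis to one such inequality, with no loss in constants.

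## 3 METHODOLOGY

We recall the algorithm. At the start of round $q$, client $n$ obtains a mask $m_{q,n}\in\{0,1\}^d$, which may be random and may depend on the past. It sets $\theta_{q,n,0}=m_{q,n}\odot\theta_q$. For $t=0,\dots,T-1$, it draws a sample $\xi_{q,n,t}$ and computes

$$\begin{aligned}
g_{q,n,t}&=m_{q,n}\odot\nabla f_n(\theta_{q,n,t},\xi_{q,n,t}), &\qquad \tilde\theta_{q,n,t}&=\theta_{q,n,t}+\delta\,g_{q,n,t}/\|g_{q,n,t}\|,\\
\tilde g_{q,n,t}&=m_{q,n}\odot\nabla f_n(\tilde\theta_{q,n,t},\xi_{q,n,t}), & \theta_{q,n,t+1}&=\theta_{q,n,t}-\eta_l\,\tilde g_{q,n,t}.
\end{aligned} \tag{2}$$

We take the perturbation to be zero when $g_{q,n,t}=0$.

Let $N_q^i=\{n:m_{q,n}^i=1\}$ be the set of clients that train coordinate $i$, and let $\mathcal K_q=\{i:N_q^i\ne\emptyset\}$. For a family $(v_n)$ of $N$ vectors, define the linear average

$$A_q(v_n)^i=\frac1{|N_q^i|}\sum_{n\in N_q^i}v_n^i\quad(i\in\mathcal K_q),\qquad A_q(v_n)^i=0\quad(i\notin\mathcal K_q).$$

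The server update is

$$\theta_{q+1}=\theta_q-\eta_g\,A_q(\theta_{q,n,0}-\theta_{q,n,T}). \tag{3}$$

## 4 THEORETICAL ANALYSIS

Let $\mathcal F_{q,t}$ be the history of all clients before local step $t$ of round $q$, including that round's masks. Write $\mathbb E_q=\mathbb E[\,\cdot\mid\mathcal F_{q,0}]$. We take $f\ge0$, as the source paper does implicitly. If $f$ is only bounded below, replace it by $f-\inf f$. Assumptions 1, 2 and 4 are those of the source paper.

**Assumption 1** *(Smoothness). Each $\nabla f_n$ is $L$-Lipschitz.*

**Assumption 2** *(Heterogeneity). For all $q,n$, we have $\|\nabla f_n(\theta_q)-\nabla f(\theta_q)\|\le\sigma_g$.*

**Assumption 3** *(Gradient noise). There are $\mathcal F_{q,t+1}$-measurable vectors $z_{q,n,t}$ with $\mathbb E[z_{q,n,t}\mid\mathcal F_{q,t}]=0$ and $\mathbb E[\|z_{q,n,t}\|^2\mid\mathcal F_{q,t}]\le\sigma^2$ such that*

$$\|\nabla f_n(\tilde\theta_{q,n,t},\xi_{q,n,t})-z_{q,n,t}-\nabla f_n(\theta_{q,n,t})\|\le L\delta. \tag{4}$$

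**Assumption 4** *(Mask error). For all $q,n$, we have $\|\theta_q-m_{q,n}\odot\theta_q\|\le l\|\theta_q\|$.*

Since $\|\tilde\theta_{q,n,t}-\theta_{q,n,t}\|\le\delta$, smoothness gives Assumption 3 in both of the following settings.

- **(a) The setting of the original proof.** Take $z_{q,n,t}=\nabla f_n(\tilde\theta_{q,n,t},\xi_{q,n,t})-\nabla f_n(\tilde\theta_{q,n,t})$. The source paper's Appendix C treats this vector as centered when bounding $U_1$. It treats it as a martingale difference of variance at most $L^2\delta^2\sigma_l^2$ when bounding $U_7$ and $U_2$. These properties give Assumption 3 with $\sigma=L\delta\sigma_l$.
- **(b) Ordinary sampling.** Suppose each sample loss is $L$-smooth, and the stochastic gradient at the unperturbed point is conditionally unbiased with variance at most $\sigma^2$. Take $z_{q,n,t}=\nabla f_n(\theta_{q,n,t},\xi_{q,n,t})-\nabla f_n(\theta_{q,n,t})$. The gradient at the perturbed point need not be unbiased.

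We do not assume independence between clients.

### 4.1 Convergence analysis of SubDisMO

**Definition 1** *(Minimum covering number). $\mathcal C^*$ is the largest integer in $[1,N]$ such that, almost surely, $|N_q^i|\ge\mathcal C^*$ for all $q$ and all $i\in\mathcal K_q$.*

Let $G_q$ be $\nabla f(\theta_q)$ with its coordinates outside $\mathcal K_q$ set to zero. Thus $\|G_q\|^2=\sum_{i\in\mathcal K_q}|\nabla f^i(\theta_q)|^2$ is the source paper's measure of stationarity. Put

$$\kappa=\frac N{\mathcal C^*}\ge1,\qquad h=\eta_l\eta_gT,\qquad B=\frac1Q\sum_{q=1}^Q\mathbb E\|\theta_q\|^2,$$

$$W_q=3\sigma_g^2+6L^2\delta^2+64L^2l^2\|\theta_q\|^2+4L^2\eta_l^2T\sigma^2 .$$

We track a single quantity, the error of a local direction after its noise is removed:

$$u_{q,n,t}=\tilde g_{q,n,t}-m_{q,n}\odot(G_q+z_{q,n,t}). \tag{5}$$

**Lemma 1** *(Bounded local error). Under Assumptions 1–4, if $16\sqrt\kappa\,LT\eta_l\le1$, then*

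$$\kappa\max_{n,\ t<T}\mathbb E_q\|u_{q,n,t}\|^2\le\tfrac1{15}\|G_q\|^2+\tfrac{14}{15}\kappa W_q .$$

**Theorem 1** *Under Assumptions 1–4, suppose that*

$$\eta_l\le\frac1{16LT\sqrt\kappa},\qquad \eta_l\eta_g\le\frac1{2LT}. \tag{6}$$

*Then, for every $Q\ge1$,*

$$\frac1Q\sum_{q=1}^Q\mathbb E\|G_q\|^2\le\frac{15}7\left(\frac{\mathbb Ef(\theta_1)}{hQ}+\kappa L\eta_l\eta_g\sigma^2\right)+\kappa\left(3\sigma_g^2+6L^2\delta^2+64L^2l^2B+4L^2\eta_l^2T\sigma^2\right). \tag{7}$$

Appendix C proves both statements.

The source paper states its bound with the constants $\mathcal E_g=3\sigma_g^2+6L^2\delta^2$ and $\mathcal E_\epsilon=2T^2L^2\eta_l^2\delta^2$ from its Lemmas 1 and 2. Appendix D explains why $\mathcal E_g$ must be read this way.

**Corollary 1** *(Theorem 1 of the source paper). Let Assumptions 1–4 hold with $\sigma=L\delta\sigma_l$, as in setting (a). Under the source paper's learning-rate conditions,*

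$$\begin{aligned}
\frac1Q\sum_{q=1}^Q\mathbb E\|G_q\|^2\le{}&\frac{16\,\mathbb Ef(\theta_1)}{hQ}+64\kappa L^2l^2(1+3Lh)B\\
&+2\kappa L^2(1+3Lh)\left(2\eta_l^2TL^2\delta^2\sigma_l^2+16\eta_l^2L^2T^2\mathcal E_\epsilon+16\eta_l^2T^2\mathcal E_g\right)\\
&+\kappa(1+6Lh)\mathcal E_g+3\kappa L^3\eta_l\eta_g\delta^2\sigma_l^2 .
\end{aligned} \tag{8}$$

*Proof.* Those conditions include $\eta_l\le1/(16LT\sqrt\kappa)$ and $\eta_l\eta_g\le1/(48LT)$, so (6) holds. The five summands of (8) are at least, in order,

$$\frac{15}{7}\frac{\mathbb Ef(\theta_1)}{hQ},\quad 64\kappa L^2l^2B,\quad 4\kappa L^2\eta_l^2T\sigma^2,\quad \kappa(3\sigma_g^2+6L^2\delta^2),\quad \frac{15}7\kappa L\eta_l\eta_g\sigma^2 .$$

These add up to the right side of (7). ∎

Substituting the source paper's parameter choices into (7) gives the rate.

**Corollary 2** *Under Assumptions 1–4, take $\eta_l=\delta=1/\sqrt Q$ and $\eta_g=\sqrt{\mathcal C^*/T}$. If $Q\ge\max\{256\kappa L^2T^2,\,4L^2T\mathcal C^*\}$, which is condition (6), then*

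$$\frac1Q\sum_{q=1}^Q\mathbb E\|G_q\|^2\le\frac{15}7\cdot\frac{\mathbb Ef(\theta_1)+NL\sigma^2}{\sqrt{QT\mathcal C^*}}+\frac{NL^2(6+4T\sigma^2)}{Q\,\mathcal C^*}+\frac N{\mathcal C^*}\left(3\sigma_g^2+64L^2l^2B\right).$$

**Remark 1** *(The original rate).* Put $\sigma=L\delta\sigma_l$ and treat $N$ and $L$ as constants, as the source paper does. Since $\sqrt Q\ge16LT$, the bound is

$$\mathcal O\left(\frac{\mathbb Ef(\theta_1)+1}{\sqrt{QT\mathcal C^*}}+\frac{\sigma_l^2}{TQ}+\frac{\sigma_g^2+l^2B}{\mathcal C^*}\right).$$

This is the source paper's Corollary 1, except that we keep the quantity $B$ from its theorem where its corollary writes the average of $\mathbb Ef(\theta_q)$.

**Remark 2** *(What is saved).* We need no estimate of how the ascent direction changes, and no heterogeneity bound at perturbed points. The original derivation also stops short of (8). It ends with gradients at the perturbed global models and two extra terms, $16L\delta^2/h+16\delta^2/h^2$. These come from changes in the perturbation between rounds, so they never arise here.

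**Remark 3** *(The residual term).* The heterogeneity term does not decay with $Q$, and its order cannot be improved. Appendix D gives an instance in which $\|G_q\|^2=(\kappa-1)\sigma_g^2$ in every round.

### 4.2 The printed noise assumption

The source paper's printed Assumption 3 requires unbiasedness and

$$\mathbb E\left\|\frac{\nabla f_n(\theta,\xi)}{\|\nabla f_n(\theta,\xi)\|}-\frac{\nabla f_n(\theta)}{\|\nabla f_n(\theta)\|}\right\|^2\le\sigma_l^2 \tag{9}$$

at the local iterates. Inequality (9) holds with $\sigma_l=2$ however large the noise is. It therefore does not imply the properties in setting (a), and no other argument can bridge the gap.

**Proposition 1** *For every $Q\ge2$ and rational $\delta\ge0$, there are one-dimensional quadratic instances satisfying all printed hypotheses of the source paper's Theorem 1 for which the right side of (8) stays fixed while the left side is arbitrarily large.*

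The instances are constructed in Appendix D.

## 5 CONCLUSION

A round of *SubDisMO* is a biased gradient step on the trained coordinates, and one linear inequality bounds its bias. This yields the source paper's convergence bound with its stated constants, once the noise condition used in its proof is made explicit. Some condition on the size of the noise is necessary.

## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Maksym Andriushchenko and Nicolas Flammarion. Towards understanding sharpness-aware minimization. In *ICML*, 2022.

Anonymous. Generalized resource-aware distributed minimax optimization. Manuscript under double-blind review.

Peter L. Bartlett, Philip M. Long, and Olivier Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 24, 2023.

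Yuyang Deng, Fuli Qiao, and Mehrdad Mahdavi. On the convergence and stability of distributed sub-model training. In *AISTATS*, 2026. arXiv:2511.06132.

Pierre Foret, Ariel Kleiner, Hossein Mobahi, and Behnam Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

Pham Duy Khanh, Hoang-Chau Luong, Boris S. Mordukhovich, and Dat Ba Tran. Fundamental convergence analysis of sharpness-aware minimization. In *NeurIPS*, 2024.

Amirkeivan Mohtashami, Martin Jaggi, and Sebastian U. Stich. Masked training of neural networks with partial gradients. In *AISTATS*, 2022.

Kumar Kshitij Patel, Rustem Islamov, Sebastian U. Stich, Aurelien Lucchi, Eduard Gorbunov, and Lingxiao Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

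Zhe Qu, Xingyu Li, Rui Duan, Yao Liu, Bo Tang, and Zhuo Lu. Generalized federated learning via sharpness aware minimization. In *ICML*, 2022.

Egor Shulgin and Peter Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.

Dongkuk Si and Chulhee Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *NeurIPS*, 2023.

Yangyang Wang, Xiao Zhang, Mingyi Li, Tian Lan, Huashan Chen, Hui Xiong, Xiuzhen Cheng, and Dongxiao Yu. Theoretical convergence guaranteed resource-adaptive federated learning with mixed heterogeneity. In *KDD*, 2023.

Liyang Yuan, Yibo Yang, and Dandan Guo. FedFFT: Taming client drift in federated SAM via spectral perturbation filtering. arXiv:2607.04170, 2026.

Hanhan Zhou, Tian Lan, Guru Venkataramani, and Wenbo Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. In *NeurIPS*, 2023.

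## APPENDIX

- Appendix A lists the notation.
- Appendix B states the three textbook facts we use.
- Appendix C proves Lemma 1 and Theorem 1.
- Appendix D gives the examples.
- Appendix E describes the limits of the result.

## A NOTATIONS

| Notation | Meaning |
|---|---|
| $G_q$ | global gradient restricted to the trained coordinates |
| $A_q$ | coordinatewise average over the clients training each coordinate |
| $\kappa,\ h$ | $N/\mathcal C^*$ and the effective step $\eta_l\eta_gT$ |
| $z_{q,n,t},\ u_{q,n,t}$ | noise and remaining error of a local direction |
| $\lVert X\rVert_*$ | root mean square $(\mathbb E_q\lVert X\rVert^2)^{1/2}$ |

## B PRELIMINARY LEMMAS

**Lemma 2** *(Smoothness). If $\nabla f$ is $L$-Lipschitz, then $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2$.*

**Lemma 3** *(Minkowski). For random vectors, $\|X+Y\|_*\le\|X\|_*+\|Y\|_*$.*

**Lemma 4** *(Orthogonality). Square-integrable martingale differences $z_j$ satisfy $\mathbb E\|\sum_jz_j\|^2=\sum_j\mathbb E\|z_j\|^2$.*

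## C CONVERGENCE ANALYSIS

Fix a round $q$, condition on $\mathcal F_{q,0}$, and drop the index $q$. Then $\theta=\theta_q$, $G$, $W$, $A$ and the masks are constants. Let $Z_{n,t}=m_n\odot\sum_{j<t}z_{n,j}$ for $0\le t\le T$. By Assumption 3 and Lemma 4, $\mathbb E_qZ_{n,t}=0$ and $\|Z_{n,t}\|_*\le\sigma\sqrt T$. Summing the local steps (2) and using (5),

$$\theta_{n,t}=m_n\odot\theta-\eta_l\Big(t\,m_n\odot G+\sum_{j<t}u_{n,j}+Z_{n,t}\Big). \tag{10}$$

**Proof of Lemma 1.** Since $m_n\odot G=m_n\odot\nabla f(\theta)$, inequality (4) and Assumptions 1 and 2 give

$$\|u_{n,t}\|\le L\delta+\|\nabla f_n(\theta_{n,t})-\nabla f(\theta)\|\le L\delta+\sigma_g+L\|\theta_{n,t}-\theta\|. \tag{11}$$

Let $U=\max_{n,\,t<T}\|u_{n,t}\|_*$, which is finite by (10), (11) and induction on $t$. Insert (10) into (11), apply Lemma 3 and Assumption 4, and take the maximum:

$$U\le\Big(\sigma_g+L\delta+Ll\|\theta\|+L\eta_l\sigma\sqrt T\Big)+LT\eta_l\,(\|G\|+U). \tag{12}$$

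By Cauchy–Schwarz, the first bracket is at most $\left(\frac13+\frac16+\frac1{64}+\frac14\right)^{1/2}\sqrt W=\frac78\sqrt W$. Multiply (12) by $16\sqrt\kappa$ and use $16\sqrt\kappa LT\eta_l\le1$ and $U\le\sqrt\kappa\,U$. After rearranging,

$$\sqrt\kappa\,U\le\tfrac1{15}\|G\|+\tfrac{14}{15}\sqrt{\kappa W}.$$

Squaring and using the convexity of $x\mapsto x^2$ proves the lemma. ∎

**Proof of Theorem 1.** Since $A(m_n\odot G)=G$, equations (3) and (10) give

$$\theta_{q+1}=\theta-h\,(G+b+w),\qquad b=A\Big(\frac1T\sum_{t<T}u_{n,t}\Big),\qquad w=A\Big(\frac1TZ_{n,T}\Big).$$

Jensen's inequality in each coordinate gives $\|A(v_n)\|^2\le\frac1{\mathcal C^*}\sum_{n=1}^N\|v_n\|^2$. Hence

$$\|b\|_*^2\le\kappa U^2,\qquad \|w\|_*^2\le\kappa\sigma^2/T. \tag{13}$$

Also $\mathbb E_qw=0$, by linearity of $A$. The step is supported on $\mathcal K_q$, so we may replace $\nabla f(\theta)$ by $G$ in Lemma 2. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $2Lh\le1$,

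$$\begin{aligned}
\frac2h\big(\mathbb E_qf(\theta_{q+1})-f(\theta)\big)&\le-2\,\mathbb E_q\langle G,G+b\rangle+Lh\,\|G+b+w\|_*^2\\
&\le-2\,\mathbb E_q\langle G,G+b\rangle+\|G+b\|_*^2+2Lh\,\|w\|_*^2\\
&=-\|G\|^2+\|b\|_*^2+2Lh\,\|w\|_*^2 .
\end{aligned}$$

By (13) and Lemma 1, with the index $q$ restored,

$$\tfrac{14}{15}\|G_q\|^2+\tfrac2h\,\mathbb E_qf(\theta_{q+1})\le\tfrac2hf(\theta_q)+\tfrac{14}{15}\kappa W_q+2\kappa L\eta_l\eta_g\sigma^2. \tag{14}$$

We may assume that the right side of (7) is finite. Then every term of (14) is integrable for $q\le Q$, by induction on $q$. Take expectations, sum over $q=1,\dots,Q$, discard $\mathbb Ef(\theta_{Q+1})\ge0$, and multiply by $15/(14Q)$. The result is (7). ∎

## D EXAMPLES

The convergence proof does not use these examples.

**Proof of Proposition 1.** Take $d=N=T=1$, mask $1$, $\eta_g=1$ and $\eta_l=h=1/48$. Let

$$f(\theta,\xi)=\tfrac12\theta^2-\xi\theta,$$

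where the samples are independent and uniform on $\{-s,s\}$ for a rational $s>0$. Then $f(\theta)=\theta^2/2$, $L=\mathcal C^*=1$ and $\sigma_g=l=0$. The stochastic gradients are unbiased, and all four printed learning-rate conditions hold. The update is

$$\theta_{q+1}=\theta_q-h\big(\theta_q-\xi_q+\delta\,\mathrm{sign}(\theta_q-\xi_q)\big). \tag{15}$$

Start at $\theta_1=\sqrt2$. Every iterate is irrational, so the normalizations in (2) and (9) are defined, and (9) holds with $\sigma_l=2$. The right side of (8) is therefore independent of $s$.

Given $\theta_q$, the two equally likely values of $\theta_{q+1}$ differ by at least $2hs$. Hence $\mathbb E\theta_{q+1}^2\ge h^2s^2$, and the left side of (8) is at least $h^2s^2(Q-1)/Q$. Let $s\to\infty$. ∎

**The meaning of $\mathcal E_g$.** The source paper uses $\mathcal E_g$ both for the discrepancy $\|\nabla f_n(\tilde\theta)-\nabla f(\tilde\theta)\|^2$ and, in its Appendix C, for the bound $3\sigma_g^2+6L^2\delta^2$. Only the second reading is possible in (8). To see this, take $s=0$, $\delta>0$ and $\theta_1=h\delta/(2-h)$ in (15). Then $\theta_{q+1}=-\theta_q$, which is the oscillation studied by Bartlett et al. (2023). The left side of (8) is a positive constant. Here $\sigma_l=0$, and the local and global gradients and perturbations coincide. With actual discrepancies in place of their bounds, the right side would tend to zero as $Q\to\infty$.

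**The instance in Remark 3.** Residual errors for submodel training on quadratics were studied by Shulgin & Richtárik (2023). For the present algorithm, take $d=N$, exact gradients, $\delta=0$, $\theta_1=0$, and

$$m_{q,n}=e_n,\qquad f_n(\theta)=\tfrac12\|\theta-\mathbf 1+e_n\|^2,$$

where $e_n$ is the $n$-th basis vector. Then $\kappa=N$. Every masked gradient vanishes at $0$, so $\theta_q=0$ for all $q$. The assumptions hold with $\sigma=l=0$ and $\sigma_g^2=\|e_n-\mathbf 1/N\|^2=(N-1)/N$. In every round,

$$\|G_q\|^2=(N-1)^2/N=(\kappa-1)\sigma_g^2 .$$

## E ADDITIONAL DISCUSSION

**Limitations.** We prove the source paper's inequality under Assumption 3, because Proposition 1 rules out a proof from its printed assumptions alone. Like the original, the bound controls only the trained coordinates and contains $B$, which is not bounded in advance. It also keeps a heterogeneity term when every client trains the full model, a case where specialized analyses do better. The source paper's generalization bound, its Theorem 2, is a separate result that we do not address.
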